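# Weak Devices as Referees: Near-Optimal Wall-Clock Time for Byzantine-Resilient Non-Convex Learning on Heterogeneous Hardware at Small Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning on personal devices must cope with unequal hardware and with Byzantine participants. We determine how much hardware resilience itself requires for smooth non-convex losses. In our model, each worker computes blocks of stochastic partial derivatives at its own known speed, communication is free, and a fixed set of up to $f$ of the $n\ge 2f+1$ workers is Byzantine. Let $K$ and $B$ be the usual iteration count and batch size for reaching gradient norm $\varepsilon$. Suppose that both exceed a constant multiple of $f+1$, that the dimension $d$ is large enough, and that local gradients have bias at most $\varepsilon/\mathrm{polylog}\,K$. Then, for every hardware profile, the minimax time is
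$$K\,T_{\rm train}+T_{\rm vote}$$
up to a factor $\mathrm{polylog}\,K$. Here $T_{\rm train}$ is the time in which any $n-f$ workers jointly compute $dB$ partial derivatives. Up to a factor two, $T_{\rm vote}$ is the time in which $2f+1$ disjoint groups each answer $B$ requests for one partial derivative. The first term is necessary even when the Byzantine workers are known. The second is independent of $d$ and is not multiplied by $K$. Thus devices that never compute a full gradient can secure training, even when Byzantine workers own almost all the computing power. Both lower bounds hold for all randomized algorithms.

*Keywords:* Distributed learning, Hardware heterogeneity, Byzantine resilience, Time complexity

## 1. Introduction

A network of personal devices may contain a few powerful machines and many weak ones, and none of their owners can be trusted. The usual defense compares the answers of at least $2f+1$ workers at every step. If the powerful machines cannot form such a quorum, every step waits for weak devices.

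Boubouh, Boussetta, Guerraoui and Maurer [1], extending [2], studied this tension. Their algorithm ARGO lets each device compute as many gradient coordinates as it can afford. Their Corollary 1 asks the mean computation rate of correct workers to grow with the product of the model dimension and a robustness coefficient. That requirement comes from a sufficient condition in the analysis of one algorithm. It leaves the underlying question open: what hardware does Byzantine resilience require of *every* algorithm?

We show that, for small target error and nearly unbiased local gradients, training and resilience make separate demands. Training needs throughput from the correct workers. Resilience needs a quorum of $2f+1$ groups. Up to logarithms, the work of each group over the entire run is that of estimating one number to accuracy $\varepsilon$.

Our algorithm, *Refereed Gradient Descent* (RGD), first trains without waiting for the quorum. The quorum then reconstructs the gradients along the whole trajectory from a few partial derivatives. Whenever training has failed, this reconstruction removes a tenth of the total reputation of the workers, and almost none of that of the correct ones. In high dimension we prove matching lower bounds.

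We count worker computation only. Partial derivatives are evaluated at the full model, as in [2], so memory limits and masked forward passes are outside our scope.

## 2. Related Work

Robust aggregation was developed in [3, 4], among others. With identical workers, momentum methods have a leading term of order $(f/n+1/n)KB$ gradients per worker [5]. Shi et al. [6] show that this is optimal for methods built on a black-box robust aggregator. Allen-Zhu et al. [7] track identities and replace $f/n$ by $(f/n)^2$ under bounded noise. Fault-free rates have been recovered by recomputing gradients on shared data [8], and after a statistical identification step in decentralized networks [9]. To our knowledge, these works do not characterize time under unequal speeds or partial gradients.

Tyurin and Richtárik [10] found the optimal time with unequal speeds, full gradients and no faults. Their lower bound is for zero-respecting algorithms and builds on the chain constructions of [11, 12]. Ours also uses a chain, but covers arbitrary block sizes and all randomized algorithms. Convex lower bounds for one-coordinate oracles appear in [13].

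Several of our tools are borrowed. Weak parties that arbitrate between strong ones appear in refereed delegation [14] and semi-verified learning [15], where the arbiter is trusted. Spectral filtering comes from [16], and Lemma 3 adapts the online filter and dyadic analysis of Kane et al. [17]. Our audit combines the dimension halving of Lai, Rao and Vempala [18] with leverage-score sampling [19], renewed after each halving. We also use majority selection [20], the matrix Laplace method [21], and the monitor argument of adaptive data analysis [22].

## 3. Preliminaries

A trusted server coordinates $n\ge 2f+1$ workers. It seeks a point $w\in\mathbb R^d$ with $\|\nabla\mathcal L(w)\|\le\varepsilon$, and has no data of its own. The set $\mathcal C$ of correct workers has size at least $n-f$. It is unknown and fixed before the run. The other workers may collude and may use everything drawn so far, including the current answers of correct workers. Missing answers are replaced by zero.

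### 3.1. Device heterogeneity

Worker $i$ has a known block size $b_i\in[d]$ and a known call time $t_i>0$. A *call* specifies a point $w$ and at most $b_i$ coordinates. After time $t_i$, a correct worker returns those coordinates of a fresh stochastic gradient $G$, whose law depends only on $i$ and $w$. Each worker completes one call before starting the next. The computation rate of [1] corresponds to $b_i/t_i$. Communication and server computation take no time.

### 3.2. Assumptions

**Assumption 1** (Smoothness). *$\nabla\mathcal L$ is $L$-Lipschitz, and $\mathcal L(0)-\inf\mathcal L\le\Delta$, where $L,\Delta>0$.*

**Assumption 2** (Bias and variance). *For every correct worker and every $w$,*
$$\|\mathbb EG-\nabla\mathcal L(w)\|\le\delta,\qquad \mathbb E\|G-\nabla\mathcal L(w)\|^2\le\sigma^2 .$$

The bias $\delta$ allows local data distributions to differ. Note that $\mathbb E\|G\|^2\le2\sigma^2+2\|\nabla\mathcal L(w)\|^2$.

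### 3.3. Two time scales

Put
$$K=\lceil L\Delta/\varepsilon^2\rceil,\qquad B=\lceil1+\sigma^2/\varepsilon^2\rceil,\qquad N_i(t)=\lfloor t/t_i\rfloor .$$
We often use that $N_i(at)\ge aN_i(t)$ for positive integers $a$.

**Definition 1.** *The training time and the voting time are*
$$T_{\rm train}=\min\Big\{t:\ \sum_{i\in S}b_iN_i(t)\ge dB\ \text{ for every } S\subseteq[n]\text{ with }|S|=n-f\Big\},$$
$$T_{\rm vote}=\min\Big\{t:\ \sum_{i=1}^n\min\{B,N_i(t)\}\ge(2f+1)B\Big\}.$$

The voting time involves neither $d$ nor the block sizes.

The *minimax time* $T^\star$ is the infimum of deadlines by which some randomized algorithm outputs a point with $\|\nabla\mathcal L(w)\|\le\varepsilon$ with probability at least $3/4$. The guarantee must hold for every adversary and every instance satisfying Assumptions 1 and 2.

## 4. Refereed Gradient Descent

### 4.1. Overview of the protocol

The server chooses a set $\mathcal T\subseteq[n]$ of trainers and a waiting time $\tau$. Define
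$$F=f+1,\quad I=1000(K+f),\quad \ell=\lceil\log_2I\rceil,\quad M=\frac{I\varepsilon^2}{16},$$
$$\Lambda=\frac{M}{(220\ell)^2},\qquad \eta=\frac1{4200\ell^2},\qquad\theta=\frac1{10^4\ell^2}.$$
Then $\ell\ge10$, $I\ge1000F$ and $2L\Delta\le0.032M$. Fix integers $A$ and $J$, both constant powers of $\ell$, such that
$$\frac{34}{A\eta}\Big(60+\ln\frac{5F}{\eta}\Big)\le\theta^2,\qquad \sqrt{\frac{20\ell}{A\eta}}+\frac{20\ell}{\eta}J^{-1/4}\le\frac\theta2. \tag{1}$$
The subscript $\le k$ denotes the concatenation of the vectors of steps $1,\dots,k$. For a weight vector $u$, we write $|u|$ for its sum.

**Teams.** Trainer $i$ has capacity $b_iN_i(\tau)$. Let $D=d(B+f)$. A trainer with capacity at least $D/(8F)$ forms a team alone. The others are grouped greedily, and a team is closed as soon as its capacity reaches $D/(8F)$. An unfinished team is dropped. If there are more than $5F$ teams, any $5F$ are kept.

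A team $g$ of capacity $\kappa_g$ has initial reputation $c_g=\min\{1,\kappa_g/D\}$. To produce a *report* at $w_k$, each member $i$ makes $AN_i(\tau)$ calls on independent uniform blocks of size $b_i$. The report $z_{g,k}$ is $d/(A\kappa_g)$ times the sum of the zero-padded answers.

**Juries.** Give every worker the size $\min\{B,N_i(T_{\rm vote})\}$. Group the workers in the same way, with threshold $B/2$. Each group has size at most $B$, and less than $B/2$ is left over. So there are at least $2f+1$ groups. We keep $2f+1$ and call them juries. A team or jury is *clean* if all its members are correct.

**Damping.** To damp weights $u_g$ by scores $s_g\ge0$ is to replace $u_g$ by $u_g(1-s_g/s_{\max})$. Here $s_{\max}$ is the largest score of a team with positive weight. Each damping sets a positive weight to zero, so the loops below terminate.

**Online aggregation.** An epoch starts with temporary weights $u=p$, where $p$ is the normalized vector of reputations. At step $k$, let $\bar z$ be the current $u$-weighted mean of the vectors $z_{g,\le k}$. While
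$$\sum_gu_g(z_{g,\le k}-\bar z)(z_{g,\le k}-\bar z)^{\top}$$
has an eigenvalue above $100\Lambda$, do the following.

1. Take a top unit eigenvector $v$, and put $x_g=\langle z_{g,\le k},v\rangle$.
2. Take a $p$-weighted median $\mu$ of the $x_g$.
3. Damp $u$ by the scores $(x_g-\mu)^2$.

The aggregate $\mathrm{AG}_k$ is then the $u$-weighted mean of the $z_{g,k}$, or zero if $u=0$.

**Audit.** An audit of the prefix $s$ estimates the vector $(\nabla\mathcal L(w_k))_{k\le s}\in\mathbb R^{sd}$. It maintains a subspace with dimension $r$ and orthogonal projector $\Pi$. Initially this subspace is $\mathcal V_s=\mathrm{span}\{z_{g,\le s}\}$. If $\mathcal V_s=\{0\}$, the audit returns zero.

A *probe* draws an entry $e=(k,j)$ with probability $\Pi_{ee}/r$ and asks a worker for coordinate $j$ at $w_k$. Given the answer $\gamma$, it returns $(r\gamma/\Pi_{ee})\,\Pi\mathbf 1_e$, where $\mathbf 1_e$ is the standard basis vector. A jury's *ballot* is the average of its members' probes, where member $i$ makes $64J\min\{B,N_i(T_{\rm vote})\}$ of them. A ballot therefore averages at least $32JB$ probes.

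1. While $r>\sqrt J$, collect a ballot $y_q$ from each jury $q$. Replace the subspace by the span of the top $\lfloor r/2\rfloor$ eigenvectors, within it, of $\sum_{q:y_q\neq0}y_qy_q^\top/\|y_q\|^2$.
2. Collect $Z=\lceil8\ln(2F/\eta)\rceil$ ballots from each jury. Take the center of each jury's ballots, and return the center $\widehat\Gamma^s$ of these $2f+1$ centers.

The *center* of a list is a member that minimizes the radius of a ball around it containing a strict majority of the list. If a strict majority lies within $\rho$ of some point, the center lies within $3\rho$ of that point. Indeed, the minimal radius is at most $2\rho$, and two strict majorities intersect.

A prefix $s$ is *quiet* if $\|\widehat\Gamma^s\|\le\sqrt M/2$. The empty prefix is quiet.

---

**Algorithm 1** RGD: Refereed Gradient Descent

Set the reputations to $c'=c$. Repeat the following epoch at most $10\ell$ times, as long as $c'\ne0$.

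1. Set $U=|c'|$, $p=c'/U$ and $w_1=0$.
2. For $k=1,\dots,I$, collect all reports at $w_k$, compute $\mathrm{AG}_k$, and set $w_{k+1}=w_k-\mathrm{clip}(\mathrm{AG}_k)/L$. Here clip is the projection onto the ball of radius $\sqrt M$.
3. Audit the prefix $I$. If it is quiet, output $w_k$ for a uniform $k\in[I]$ and stop.
4. By binary search with audits, find a quiet prefix $s$ such that $s+1$ is not quiet.
5. Put $y_g=z_{g,\le s}-\widehat\Gamma^s$. While $\sum_gc'_gy_gy_g^\top$ has an eigenvalue above $\Lambda U$, damp $c'$ by the scores $\langle y_g,v\rangle^2$, where $v$ is a top unit eigenvector.

If no epoch produces an output, output $0$.

---

### 4.2. Time complexity

A training step takes time $A\tau$, and a round of ballots takes time $64JT_{\rm vote}$. An epoch contains at most $\ell+1$ audits, each with at most $\ell+Z$ ballots per jury. The total time is therefore at most
$$10\ell\big(IA\tau+(\ell+1)(\ell+Z)\,64J\,T_{\rm vote}\big)\le\ell^{O(1)}\big((K+f)\tau+T_{\rm vote}\big). \tag{2}$$
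Over all audits, each worker computes at most $B\ell^{O(1)}$ partial derivatives.

## 5. Theoretical Guarantees

### 5.1. Overview of the main result

Throughout, $C$ denotes a sufficiently large absolute constant.

**Theorem** (Minimax time). *Consider any hardware profile with $n\ge2f+1$. Suppose that*
$$\varepsilon^2\le\frac{\min\{L\Delta,\sigma^2\}}{C(f+1)},\qquad \delta\le\frac{\varepsilon}{\ell^{C}},\qquad d\ge CK\big(K+\ln(nB)\big).$$
*Then $\ell=O(\log K)$, and*
$$\frac1C\big(KT_{\rm train}+T_{\rm vote}\big)\le T^\star\le\ell^{C}\big(KT_{\rm train}+T_{\rm vote}\big).$$

This combines three results, each of which needs fewer restrictions.

**Theorem 1** (Upper bound). *Suppose that Assumptions 1 and 2 hold with $\delta\le\varepsilon/\ell^C$, and that*
$$\sum_{i\in\mathcal C\cap\mathcal T}b_iN_i(\tau)\ge d(B+f). \tag{3}$$
*Then RGD outputs a point with $\|\nabla\mathcal L(w)\|\le\varepsilon$ with probability at least $3/4$, in time at most $\ell^C((K+f)\tau+T_{\rm vote})$. Each worker outside $\mathcal T$ computes at most $B\ell^C$ partial derivatives.*

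**Theorem 2** (Voting is necessary). *If $L\Delta\ge5\varepsilon^2$, then $T^\star\ge T_{\rm vote}/40$ in every dimension, even for $\delta=0$.*

**Theorem 3** (Training is necessary). *If $\sigma\ge\varepsilon$, $L\Delta\ge C\varepsilon^2$ and $d\ge CK(K+\ln(nB))$, then $T^\star\ge KT_{\rm train}/C$. This holds even if $\delta=0$ and the server knows $\mathcal C$.*

To deduce the main theorem, note that its hypotheses give $K,B\ge f$. Then (3) holds with $\mathcal T=[n]$ and $\tau=2T_{\rm train}$, which gives the upper bound. Theorems 2 and 3 give the lower bound.

### 5.2. Convergence analysis

Within an epoch, write $\Gamma_k=\nabla\mathcal L(w_k)$ and $E_s=\|\Gamma_{\le s}\|^2$. We first describe the clean reports.

**Lemma 1.** *Under (3), the clean teams have total initial reputation $c_*\ge1/2$. Their reports have the form $z_{g,k}=\Gamma_k+\beta_{g,k}+\xi_{g,k}$ with $\|\beta_{g,k}\|\le\delta$. Given the past, the $\xi_{g,k}$ are independent and centered, and*
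$$c_g\,\mathbb E\|\xi_{g,k}\|^2\le v_k:=\frac2A\Big(\varepsilon^2+\frac{\|\Gamma_k\|^2}{F}\Big).$$

*Proof.* If $5F$ teams are kept, at least $4F$ are clean, and each has reputation at least $1/(8F)$. Otherwise, correct capacity is lost only in the unfinished team and in at most $f$ contaminated teams with several members. Each of the latter has capacity below $D/(4F)$. The total loss is below $D/2$, so again $c_*\ge1/2$.

The mean of a clean report is a convex combination of its members' mean gradients, which bounds the bias. A zero-padded answer has second moment $(b_i/d)\mathbb E\|G\|^2$. Hence
$$\mathbb E\|\xi_{g,k}\|^2\le\frac{2d(\sigma^2+\|\Gamma_k\|^2)}{A\kappa_g}.$$
Now use $c_g\le\kappa_g/D$, $\sigma^2\le B\varepsilon^2$ and $B+f\ge F$. ∎

A single report is very noisy. Over a whole epoch, however, the noise vectors of most clean teams cannot align.

**Lemma 2.** *Let $X_{g,k}$, for $g\le m$ and $k\le I$, be adapted random vectors. Given the past before step $k$, suppose that $X_{1,k},\dots,X_{m,k}$ are independent and centered, with second moments at most a predictable number $\nu_k$. Suppose also that $\sum_k\nu_k\le V$ and $m\nu_k\le V$ for all $k$. Let*
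$$\mathcal S=\{g:\max_k\|X_{g,k}\|^2\le V/\eta\}.$$
*Then $\Pr(g\notin\mathcal S)\le\eta$ for each $g$. Moreover, with probability at least $1-\eta$, every unit vector $v$ satisfies*
$$\sum_{g\in\mathcal S}\langle X_{g,\le I},v\rangle^2\le\frac V\eta\Big(60+\ln\frac m\eta\Big).$$

*Proof.* The first claim is Markov's inequality for $\sum_k\|X_{g,k}\|^2$.

Put $\rho^2=V/\eta$ and $q_k=\nu_k/\rho^2$, so that $mq_k\le1$ and $\sum_kq_k\le1$. Fix $k$, condition on the past, and let $Y_g=X_{g,k}\mathbf 1\{\|X_{g,k}\|\le\rho\}/\rho$. Then $\|Y_g\|\le1$ and $\mathbb E\|Y_g\|^2\le q_k$. Since $X_{g,k}$ is centered, also $\|\mathbb EY_g\|\le q_k$.

Let $Q_k$ be the Gram matrix of the $Y_g$. It satisfies $e^{Q_k}\preceq \mathrm{Id}+e^{\operatorname{tr}Q_k}Q_k$. Tilt the law by $e^{\operatorname{tr}Q_k}=\prod_ge^{\|Y_g\|^2}$. The normalizing constant is at most $(1+(e-1)q_k)^m\le e^{e-1}$. Under the tilted law, the $Y_g$ remain independent. Their second moments are at most $eq_k$, and their means have norm at most $q_k+(e-1)q_k=eq_k$. So for every unit $a\in\mathbb R^m$,
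$$\mathbb E\Big[e^{\operatorname{tr}Q_k}\Big\|\sum_ga_gY_g\Big\|^2\Big]\le e^{e-1}(eq_k+me^2q_k^2)\le60q_k .$$
Thus $\mathbb Ee^{Q_k}\preceq e^{60q_k}\mathrm{Id}$.

The Golden–Thompson inequality $\operatorname{tr}e^{P+Q}\le\operatorname{tr}(e^Pe^Q)$ for symmetric matrices now shows that $e^{-60\sum_{j\le k}q_j}\operatorname{tr}\exp(\sum_{j\le k}Q_j)$ is a supermartingale. It starts at $m$. With probability at least $1-\eta$, the top eigenvalue of $\sum_kQ_k$ is therefore at most $60+\ln(m/\eta)$. The restriction of this matrix to $\mathcal S$ is the Gram matrix of the vectors $X_{g,\le I}/\rho$, which proves the claim. ∎

The next lemma is deterministic. It shows that the online aggregate follows any trajectory on which nine tenths of the reputation agree, whether or not those teams are clean.

**Lemma 3.** *Let $s\le I$ and $\widehat\Gamma\in\mathbb R^{sd}$, and put $y_g=z_{g,\le s}-\widehat\Gamma$. Suppose that some weights $0\le p^*\le p$ satisfy $|p^*|\ge0.9$ and $\sum_gp^*_gy_gy_g^\top\preceq\Lambda\,\mathrm{Id}$. Then*
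$$\|\mathrm{AG}_{\le s}-\widehat\Gamma\|\le22\ell\sqrt\Lambda=0.1\sqrt M .$$

*Proof.* Consider a damping at a step $k\le s$, in direction $v$, and let $x^*=\langle\widehat\Gamma_{\le k},v\rangle$. The $p$-mass of the teams with $|x_g-x^*|\le\sqrt{3\Lambda}$ is at least $0.9-1/3>1/2$. Hence $|\mu-x^*|\le\sqrt{3\Lambda}$, and
$$\sum_gp_g^*(x_g-\mu)^2\le8\Lambda,\qquad\text{whereas}\qquad\sum_gu_g(x_g-\mu)^2>100\Lambda .$$
Put $u_g^*=u_gp^*_g/p_g$, with $u^*_g=0$ if $p_g=0$. In every damping, $u^*$ loses at most $0.08$ times what $u$ loses. Therefore $|u|\ge|u^*|\ge0.82$ through step $s$.

Let $u^k$ be the weights at the end of step $k$. In any unit direction, the mean $\bar x$ under $u^k$ satisfies $\sqrt{0.82}\,|\bar x-x^*|\le10\sqrt\Lambda+\sqrt\Lambda$, by the triangle inequality in $L^2(u^*)$. Thus $\sum_gu^k_g(x_g-x^*)^2\le256\Lambda$. By Cauchy–Schwarz,
$$\Big\|\sum_g\omega_gy_{g,\le k}\Big\|^2\le256\Lambda|\omega|\qquad\text{whenever }0\le\omega\le u^k. \tag{4}$$

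Set $\omega^j=u^j-u^{j+1}$ for $j<s$, $\omega^s=u^s$, and $\omega^j=0$ for $j>s$. Then $\sum_j|\omega^j|\le1$, and
$$|u^k|(\mathrm{AG}_k-\widehat\Gamma_k)=\sum_{j\ge k}\sum_g\omega^j_gy_{g,k}.$$
Concatenate the right side over $k$. By (4), the terms with $j=k$ form a vector of squared norm at most $256\Lambda$.

Each pair $k<j$ lies in the left and right halves, respectively, of a unique dyadic subinterval of $[2^\ell]$. Fix such an interval, with halves $H_-$ and $H_+$. Its contribution is supported on the steps in $H_-$. By (4) at the last step of $H_-$, this contribution has squared norm at most $256\Lambda\sum_{j\in H_+}|\omega^j|$. Intervals of the same length are disjoint, so each of the $\ell$ lengths contributes norm at most $16\sqrt\Lambda$.

The total error is at most $16(\ell+1)\sqrt\Lambda/0.82\le22\ell\sqrt\Lambda$. ∎

We now show that the juries can recover the trajectory. Their workload does not depend on $d$, and a majority of one jury suffices.

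**Lemma 4.** *Suppose that $\delta\le\varepsilon/4$. Given the past, with probability at least $1-\eta$, an audit satisfies*
$$\|\widehat\Gamma^s-\Pi_{\mathcal V_s}\Gamma_{\le s}\|\le\frac{20\ell}{\eta}\Big(J^{-1/4}+\frac\delta\varepsilon\Big)\sqrt{M+E_s}.$$

*Proof.* Write $\Gamma=\Gamma_{\le s}$ and $W=\sqrt{M+E_s}$. The mean of a correct probe lies within $\sqrt I\,\delta\le4W\delta/\varepsilon$ of $\Pi\Gamma$. Since $\|\Pi\mathbf 1_e\|^2=\Pi_{ee}$, its second moment is at most
$$r\sum_e\mathbb E\gamma_e^2\le2r(I\sigma^2+E_s)\le32rBW^2,$$
where $\gamma_e$ is the answer for entry $e$. A clean ballot thus has variance at most $rW^2/J$, and its mean has norm at most $2W$. Fix $F$ clean juries.

Consider a halving round, and let $P$ project onto the discarded directions. The matrix used in that round has trace at most $2F$. So its discarded eigenvalues are at most $4F/r$, whatever the other juries send. Let $\bar y$ be the average of the $F$ clean ballots. Cauchy–Schwarz gives
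$$\|P\bar y\|^2\le\frac1{F^2}\cdot\frac{4F}{r}\sum_{q\text{ among these }F}\|y_q\|^2 .$$
Hence $\mathbb E\|P\bar y\|\le4W/\sqrt r+2W/\sqrt J$. Since $r\le5F$, we also have
$$\mathbb E\|\bar y-\Pi\Gamma\|\le W\big(\sqrt{5/J}+4\delta/\varepsilon\big).$$
As $r>\sqrt J$, it follows that $\mathbb E\|P\Gamma\|\le W(9J^{-1/4}+4\delta/\varepsilon)$. There are at most $\ell$ halving rounds. With probability at least $1-\eta/2$, the discarded parts of $\Gamma$ therefore have total norm at most $(2\ell/\eta)W(9J^{-1/4}+4\delta/\varepsilon)$.

In the last round, $r\le\sqrt J$. By Chebyshev's inequality, each clean ballot lies within $\rho=W(2J^{-1/4}+4\delta/\varepsilon)$ of $\Pi\Gamma$ with probability at least $3/4$. By Hoeffding's inequality, the centers of all $F$ clean juries lie within $3\rho$ of $\Pi\Gamma$, except with probability $Fe^{-Z/8}\le\eta/2$. These juries form a strict majority, so the output lies within $9\rho$ of $\Pi\Gamma$. Adding the two errors and using $\ell\ge10$ finishes the proof. ∎

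**Proof of Theorem 1.** The time and workload were bounded in Section 4.2. Take $C$ large enough that $(24\ell/\eta)\delta/\varepsilon\le\theta/2$. In particular, $I\delta^2\le\theta^2M$.

*Step 1: good events.* Fix an epoch and condition on the earlier ones. Apply Lemma 2 to the clean teams, with
$$X_{g,k}=\sqrt{c_g}\,\xi_{g,k}\mathbf 1\{E_k\le M\},\qquad \nu_k=v_k\mathbf 1\{E_k\le M\},\qquad V=34M/A .$$
The indicator is predictable. The hypotheses hold because $\sum_k\nu_k\le(2/A)(16M+M)$ and $5F\nu_k\le(10/A)(F\varepsilon^2+M)\le V$. By (1) and Markov's inequality, except with probability $(1+40\ell)\eta$,
$$\sum_{g\in\mathcal S}X_{g,\le I}X_{g,\le I}^\top\preceq\theta^2M\,\mathrm{Id},\qquad\sum_{g\text{ clean},\,g\notin\mathcal S}c_g\le\frac{c_*}{40\ell}. \tag{5}$$

Let $\bar\xi_k$ be the $c$-weighted mean of the clean noise vectors. Its conditional second moment is at most $v_k/c_*\le2v_k$. We have $\|\Gamma_1\|^2\le2L\Delta\le M$. Clipping and smoothness then give $\|\Gamma_k\|\le k\sqrt M$, so $E_I\le I^3M$. Consequently,
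$$\mathbb E\sum_{k\le I}\frac{\|\bar\xi_k\|^2}{M+E_k}\le\frac4A\big(16+\ln(1+I^3)\big)\le\frac{20\ell}A .$$
The weighted mean of the clean reports belongs to $\mathcal V_s$. So, except with probability $\eta$, every $s$ satisfies
$$\operatorname{dist}(\Gamma_{\le s},\mathcal V_s)\le\Big(\sqrt{20\ell/(A\eta)}+4\delta/\varepsilon\Big)\sqrt{M+E_s}.$$
By Lemma 4 and (1), except with a further probability $(\ell+1)\eta$, every audit of the epoch satisfies
$$\|\widehat\Gamma^s-\Gamma_{\le s}\|\le\theta\sqrt{M+E_s}. \tag{6}$$

Over all epochs, the failure probability is at most $10\ell\cdot42\ell\eta=0.1$. Assume from now on that (5) and (6) always hold. Then a quiet prefix has $E_s\le M$, and an audited prefix that is not quiet has $E_s\ge0.24M$.

*Step 2: a failed epoch removes a tenth of the reputation.* Smoothness gives
$$\mathcal L(w_{k+1})\le\mathcal L(w_k)+\frac{\|\mathrm{clip}(\mathrm{AG}_k)-\Gamma_k\|^2-\|\Gamma_k\|^2}{2L}.$$
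Let $s$ be the prefix found in line 4. For $k\le s$, the vector $\Gamma_k$ lies in the clipping ball, so clipping does not increase the error. Sum over $k\le s$, and use $\|\Gamma_{s+1}\|^2\le2L(\mathcal L(w_{s+1})-\inf\mathcal L)$. This yields
$$0.24M\le E_{s+1}\le2L\Delta+\|\mathrm{AG}_{\le s}-\Gamma_{\le s}\|^2 .$$
Hence $s\ge1$, and (6) gives $\|\mathrm{AG}_{\le s}-\widehat\Gamma^s\|>0.4\sqrt M$. After line 5, the weights $p^*=c'/U$ satisfy the spectral hypothesis of Lemma 3. Its conclusion fails, so $|c'|<0.9U$.

*Step 3: clean teams lose little.* Since $E_s\le M$, we can combine (5), (6) and $c_*\ge1/2$. For every unit $v$,
$$\sum_{g\in\mathcal S}c_g\langle y_g,v\rangle^2\le3\big(\theta^2M+c_*\theta^2M+2c_*\theta^2M\big)\le15c_*\theta^2M .$$
In each damping of line 5, the weighted sum of all scores exceeds $\Lambda U$. So $\mathcal S$ bears at most a fraction $15c_*\theta^2M/(\Lambda U)$ of the loss. The total loss is at most $U$, so $\mathcal S$ loses at most $15c_*\theta^2M/\Lambda\le c_*/(40\ell)$. With (5), the clean teams lose at most $c_*/(20\ell)$ per epoch.

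*Step 4: termination.* The clean reputation always stays at least $c_*/2\ge1/4$. After $10\ell$ failed epochs, the total reputation would be at most $5F\cdot0.9^{10\ell}\le5F/I<1/4$. Hence some epoch stops in line 3, with $E_I\le I\varepsilon^2/16$. A uniform iterate then has gradient norm above $\varepsilon$ with probability at most $1/16$. The overall failure probability is at most $0.1+1/16<1/4$. ∎

### 5.3. Lower bounds

**Proof of Theorem 2.** Let $\mathcal L_0(w)=L\|w\|^2/2$ and $\mathcal L_1(w)=\mathcal L_0(w)+3\varepsilon\langle e_1,w\rangle$. Both satisfy Assumption 1, and no point has gradient norm at most $\varepsilon$ for both. The oracle for $\mathcal L_0$ is exact. The oracle for $\mathcal L_1$ returns $Lw+(3\varepsilon/p)\zeta e_1$, where $\zeta$ is a Bernoulli coin with mean
$$p=\frac{9}{9+\sigma^2/\varepsilon^2}\le\frac9B .$$
Its variance is $\sigma^2$.

Consider a deadline $T<T_{\rm vote}/40$. Then $\sum_i\min\{B,40N_i(T)\}<(2f+1)B$. Let $k\le2f$ be the number of workers with $40N_i(T)\ge B$. These are the $k$ fastest. The others together complete fewer than $(2f+1-k)B/40$ calls.

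Draw all coins in advance. Let $X$ be the set of workers, outside the $f$ fastest, that have a coin equal to one among their first $N_i(T)$ calls. The event $|X|>f$ requires at least
$$f+1-(k-f)_+\ge(2f+1-k)/2$$
such workers outside the $k$ fastest. By Markov's inequality, its probability is at most $2pB/40<1/2$.

Now couple two executions.

- In the first, the loss is $\mathcal L_1$. The $f$ fastest workers are Byzantine and answer according to $\mathcal L_0$.
- In the second, the loss is $\mathcal L_0$. If $|X|\le f$, the workers in $X$ are Byzantine and simulate the oracle for $\mathcal L_1$. Otherwise nobody is Byzantine.

Both Byzantine sets are fixed before the run. When $|X|\le f$, the transcripts agree, so the algorithm fails in one of the executions. This has probability above $1/2$, so the two success probabilities cannot both reach $3/4$. ∎

For Theorem 3, it is not enough to hide each link of a chain in a single coordinate. By symmetry of the Hessian, partial derivatives at a known link would reveal the next one. We instead spread each link over many coordinates and mask the remaining leakage with noise.

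**Proof of Theorem 3.** All implied constants are absolute.

*Step 1: the loss.* Let $R$ be an integer chosen below, and put $h=d/R$. Assign each coordinate $j$ independently to a uniform group among $V_1,\dots,V_R$, and give it an independent uniform sign $\chi_j$. Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. With $y_0=1$, define
$$y_k(x)=\frac1h\sum_{j\in V_k}\chi_j\tanh x_j,\qquad H(y)=-\sum_{k=1}^R\Psi(y_{k-1})(2+y_k),$$
$$\Phi(x)=hH(y(x))+\frac12\sum_j(|x_j|-1)_+^2 .$$
Then
$$\partial_kH=-\Psi(y_{k-1})-\Psi'(y_k)(2+y_{k+1}),$$
where the last term is absent for $k=R$.

Call the groups *balanced* if all their sizes lie in $[0.9h,1.1h]$. This fails with probability at most $2Re^{-h/300}$. For balanced groups, $|y_k|\le1.1$ and $\Phi(0)-\inf\Phi\le3.1hR$. The gradients $\nabla y_k$ have disjoint supports and squared norms at most $1.1/h$. The numbers $\partial_kH$ are bounded, and $\nabla^2H$ is tridiagonal with bounded entries. So $\nabla\Phi$ is $C_1$-Lipschitz for an absolute constant $C_1\ge1$.

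For balanced groups, we claim that
$$y_R(x)<1/2\quad\Longrightarrow\quad\|\nabla\Phi(x)\|>\sqrt h/50. \tag{7}$$
Take the first $k$ with $y_k<1/2$, so that $\partial_kH\le-1$. More than a tenth of the coordinates in $V_k$ have $\chi_jx_j<1$. Otherwise, $y_k\ge0.9(0.9\tanh1-0.1)>1/2$. Each such coordinate satisfies
$$\chi_j\partial_j\Phi\le-\tanh'(\chi_jx_j)-(-\chi_jx_j-1)_+\le-0.07 .$$
Thus $\|\nabla\Phi\|\ge0.07\sqrt{0.09h}$, which proves (7).

Set $\mathcal L(w)=\alpha\Phi(w/\varrho)$, where $\alpha/\varrho=50\varepsilon/\sqrt h$ and $\alpha/\varrho^2=L/C_1$. Choose $R=\lfloor L\Delta/(7750C_1\varepsilon^2)\rfloor$. For balanced groups, Assumption 1 holds, and (7) gives $\|\nabla\mathcal L\|>\varepsilon$ whenever $y_R<1/2$.

Put $N=dB+n+1$. By the hypotheses, $R=\Theta(K)$ and $R\ge4$. Taking $C$ large also makes $h/\sqrt d$ and $h/\ln N$ larger than any required constant. From now on we describe points by $x=w/\varrho$.

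*Step 2: the oracle.* Put $\varsigma^2=\sigma^2/(5500\varepsilon^2)$ and $p=1/(1+\varsigma^2)$. Since $\sigma\ge\varepsilon$, we have $\varsigma^2=\Omega(B)$ and $p=O(1/B)$.

Let $r(x)$ be the largest $k\ge0$ with $y_k>1/4$. The oracle evaluates the gradient by the chain rule, with two changes.

- If $r<R$, it multiplies $\partial_{r+1}H=-\Psi(y_r)$ by $\zeta/p$, where $\zeta$ is a Bernoulli coin with mean $p$.
- If $r\ge1$, it adds an independent $\mathcal N(0,\varsigma^2)$ variable to $\partial_rH$.

This oracle is unbiased. For balanced groups, its variance is at most $2750\varepsilon^2\cdot2\varsigma^2=\sigma^2$.

Let $A_0$ be a large integer constant, and put $t=T_{\rm train}/(2A_0)$. By Definition 1, some set $\mathcal C$ of $n-f$ workers satisfies
$$\sum_{i\in\mathcal C}b_iN_i(t)<dB/A_0. \tag{8}$$
Make the other workers Byzantine and silent, and ignore their calls. Fewer than $N$ calls start in any window of length $t$.

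*Step 3: stages.* Define a truncated oracle $O_k$ by three replacements. It uses $-\Psi(y_k)$ for $\partial_{k+1}H$, it uses $0$ for all later partial derivatives of $H$, and it computes $r$ among the indices at most $k$. It agrees with the true oracle whenever $y_{k+1},\dots,y_R\le1/4$. It depends only on the groups up to $k+1$ and their signs.

Consider a modified execution that starts in stage $0$. Whenever a call starts in stage $k$ at a point with $y_{k+1}>1/4$, the stage increases and the test is repeated. The call is answered by the truncated oracle of the resulting stage.

A point chosen in stage $k$ is independent of the signs in groups $k+2,\dots,R$. For balanced groups, Hoeffding's inequality shows that each of the corresponding values $y_{k'}$ exceeds $1/4$ with probability at most $e^{-h/36}$. For deadlines up to $Rt/4$, there are at most $RN$ points, including the output. So, except with probability $2Re^{-h/300}+R^2Ne^{-h/36}<1/8$, all of the following hold:

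- the groups are balanced;
- the modified and true executions agree;
- an output made in a stage $k\le R-2$ has $y_R\le1/4$.

*Step 4: a stage is rarely short.* Let $k<R/2$. We claim that, given the history when stage $k$ begins, it ends within time $t$ with probability at most $1/8$.

Condition also on the first $k$ groups and their signs. For each remaining coordinate, put $u_j=\chi_j\mathbf 1\{j\in V_{k+1}\}$. The $u_j$ are independent and symmetric. Each is nonzero with probability $\nu=1/(R-k)\le\min\{1/2,2/R\}$. Pending calls from earlier stages do not depend on them.

Continue the execution for time $t$, answering all new calls by $O_k$. This continuation agrees with the modified execution until the stage ends. Let $\mathcal X$ be the list of queried points, together with the origin. Draw $\hat x\in\mathcal X$ with probability proportional to $\exp(\beta y_{k+1}(\hat x))$, where $\beta=100\ln N$. This distribution has entropy at most $\ln N$, so
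$$0\le\mathbb E\max_{x\in\mathcal X}y_{k+1}(x)\le\mathbb E\,y_{k+1}(\hat x)+0.01. \tag{9}$$

Say that coordinate $j$ is *hit* if a new call that completes in the window requests $j$ and has $\zeta=1$. Let $\pi_j$ be the probability of this event given $u_j=0$. By (8),
$$\sum_j\pi_j\le2p\,dB/A_0=O(d/A_0).$$

Compare the law of $\hat x$ given $u_j=0$ with its law given $u_j=1$, or given $u_j=-1$. Introduce a hybrid in which $u_j$ contributes to $y_{k+1}$, but coordinate $j$ is answered as if $u_j=0$.

Fix the other $u_{j'}$. The hybrid differs from the case $u_j=0$ only through shifts of $O(1/h)$ in the means of at most $dB$ Gaussian observations, and through the draw of $\hat x$. By the chain rule, the relative entropy between the transcripts, with coins included, is $O(dB/(h^2\varsigma^2))=O(d/h^2)$. For a given list $\mathcal X$, the two laws of $\hat x$ differ by at most $2\beta/h$ in total variation. Finally, the hybrid agrees with the actual execution until $j$ is hit. By Pinsker's inequality, the two conditional laws of $\hat x$ are at total variation distance at most
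$$\pi_j+O\big((\sqrt d+\beta)/h\big).$$

Since $|\tanh|\le1$ and $\nu/h\le2/d$, we obtain
$$\mathbb E\,y_{k+1}(\hat x)=\frac{\nu}{2h}\sum_j\Big(\mathbb E[\tanh\hat x_j\mid u_j=1]-\mathbb E[\tanh\hat x_j\mid u_j=-1]\Big)=O\Big(\frac1{A_0}+\frac{\sqrt d+\beta}{h}\Big).$$
This is at most $0.02$ when $A_0$ and $C$ are large. The maximum in (9) is nonnegative. By Markov's inequality, it exceeds $1/4$ with probability at most $0.12$, which proves the claim.

*Step 5: conclusion.* Let $R'=\lfloor R/2\rfloor$. Among the first $R'$ stages, the expected number that end within time $t$ is at most $R'/8$. Completing all of them by time $R't/2$ requires at least $R'/2$ such stages. This has probability at most $1/4$.

By Step 3 and (7), any algorithm with deadline $R't/2$ therefore meets balanced groups and fails, with probability at least $5/8$. So it fails with probability above $1/4$ on some admissible instance. Since $R't/2=\Omega(KT_{\rm train})$, the theorem follows. ∎

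### 5.4. Interplay between hardware and resilience

**Hardware capabilities vs Byzantine resilience.** The following case shows how little the quorum needs to compute.

**Corollary 1.** *Consider $f+m$ strong machines, with $m\ge1$, that each compute a full stochastic gradient in unit time. Add $f$ weak devices that each compute one partial derivative in time $t_{\rm w}\ge1$. Any $f$ of these workers may be Byzantine. Under Assumptions 1 and 2 with $\delta\le\varepsilon/\ell^C$, RGD succeeds with probability at least $3/4$ in time*
$$\ell^C\Big((K+f)\Big\lceil\frac{B+f}m\Big\rceil+Bt_{\rm w}\Big).$$
*Each weak device computes at most $B\ell^C$ partial derivatives, whatever $d$ is.*

*Proof.* Let $\mathcal T$ consist of the strong machines, and take $\tau=\lceil(B+f)/m\rceil$. Then (3) holds and $T_{\rm vote}\le Bt_{\rm w}$. Apply Theorem 1. ∎

If $m\ll f$, almost all strong machines may be Byzantine, and the $m$ correct ones still share the training work. If $\sigma=0$, each weak device computes only polylogarithmically many partial derivatives. By comparison, when $m\le f$, a coordinate-wise rule with quorum $2f+1$ needs a weak device for every coordinate it updates, at every step.

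**Identical hardware.** When all workers are identical, Definition 1 gives $T_{\rm vote}\le(2f+1)T_{\rm train}$. Under the hypotheses of the main theorem, RGD then matches the fault-free time up to logarithms, even at $n=2f+1$. The leading term for black-box robust aggregation [5, 6] is larger by a factor of order $f+1$.

## 6. Conclusion

For small error, small bias and large dimension, we determined the wall-clock complexity of Byzantine-resilient non-convex learning on every hardware profile, up to a power of $\log K$. Byzantine workers impose two costs. They can withhold their own computing power, and they force a vote whose cost is independent of the model dimension. Up to logarithms, they impose no other cost in this model.

We did not optimize the logarithmic factors, which are large, and we make no claim about practical performance. Three questions remain open.

1. What is the minimax time when $K$ or $B$ is much smaller than $f$?
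2. What is it when the bias of local gradients is comparable to $\varepsilon$ or larger?
3. Our referees must receive the iterates that they audit. Can their communication also be made independent of $d$?
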